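# Why Is Contractive Deletion Ordering Hard? From Geometric Weights to an Exact Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

When deletion requests are executed one at a time, the terminal model depends on their order. Wang et al. (2026) showed that contractive updates make the best order approximable from a short suffix, while exact ordering remains NP-complete. We give shorter proofs of both statements. The larger gain is in the hardness proof. The original builds a penalized instance for arithmetic position weights and transfers it to geometric weights by a Taylor estimate. We use the geometric weights directly, and replace both stages with a counting observation and the inequality of arithmetic and geometric means. The reduction is exact and works for every rational contraction factor in $(0,1)$, so it also settles the fixed-contraction case left open by Wang et al.

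## 1 Introduction

A sequential unlearning policy applies one update for each of $k$ pending requests. Comparing the final state with a retained-data reference defines an objective $J(\pi)$ on the $k!$ orders. The central theoretical conclusion of Wang et al. (2026) describes what contraction by a factor $\rho<1$ does for this objective. Enumerating the last $L$ requests and assigning the others gives regret $O(\rho^{2L})$ (their Proposition 2). Exact ordering is nevertheless NP-complete, even for gradient steps on strictly convex quadratics (their Proposition 4).

The second statement has much the longer proof. A request in position $p$ is weighted by $\rho^{k-p}$. The original reduction needs equally spaced weights, so it takes $\rho$ very close to one and controls the resulting error.

Equal spacing is unnecessary. However the positions are paired, the *product* of the weight gaps within pairs is at least its value when neighbors are paired. After each pair of requests is rescaled, a Partition instance $a_1,\dots,a_N$ gives
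$$
J(\pi)=\sum_{i=1}^N y_i^2+\Big(\sum_{i=1}^N a_iy_i\Big)^2,
\qquad \prod_{i=1}^N|y_i|\ge1,
$$
where $y$ depends on $\pi$ and can be any sign vector. The arithmetic–geometric mean inequality (AM–GM) then shows that $J$ reaches $N$ exactly when a partition exists.

**Contributions.** **(i)** We prove the hardness result with no penalty constant, small parameter, or error estimate, and for every rational $\rho\in(0,1)$. **(ii)** We obtain both affine approximation rates without expanding pairwise interactions, and give independence examples that need no enumeration. **(iii)** By a separate argument, we extend hardness to dimension one.

## 2 Related Work

The closest work is Wang et al. (2026), which contains the only earlier proof of this hardness result that we know. We keep three of their ideas: two opposite requests per Partition item, one private coordinate per item together with a shared coordinate, and the least-squares realization of the updates. The rescaling and the product argument are what we add. The suffix-conditioned surrogate is also theirs, and our independence examples are theirs with different numbers.

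Kawase et al. (2016) minimize or maximize a composition of nondecreasing linear functions in $O(k\log k)$ time. Kubo et al. (2024) prove that approaching a given target is strongly NP-hard. As Wang et al. point out, that construction uses maps that are not contractions. Cheng and Ding (1998) prove NP-completeness for scheduling with a common shortening rate, but their problem has deadline constraints.

Minimizing the squared distance between the weight of a perfect matching and a target is NP-hard (Berstein and Onn, 2006, Proposition 2.2, using a reduction they attribute to Chandrasekaran et al.). That reduction chooses its weight matrix freely, whereas here the dependence on position must be geometric. None of these hardness results is used below.

## 3 Deletion Ordering under Shared Updates

Request $i$ acts by a map $U_i$, and an order $\pi\in S_k$ produces $w_\pi=U_{\pi_k}\circ\cdots\circ U_{\pi_1}(w_0)$. For *shared affine updates* $U_i(w)=Mw+b_i$ and a reference $z_R$,
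$$
w_\pi=M^kw_0+\sum_{p=1}^kM^{k-p}b_{\pi_p},
\qquad J(\pi)=\|w_\pi-z_R\|^2. \tag{1}
$$
Vector norms are Euclidean and matrix norms are the induced ones.

**Decision problem.** Given rational data and a rational threshold $\theta$, *exact ordering* asks whether $J(\pi)\le\theta$ for some $\pi$. We reduce from Partition, which asks, for positive integers $a_1,\dots,a_N$, whether $\sum_i a_i\epsilon_i=0$ for some $\epsilon\in\{\pm1\}^N$. Partition is NP-complete (Garey and Johnson, 1979).

**Regret.** The regret of $\pi$ is $J(\pi)-\min J$. If $J-f$ takes values in $[\ell,u]$, a minimizer $\hat\pi$ of $f$ has regret at most $u-\ell$, because for every $\pi$,
$$
J(\hat\pi)\le f(\hat\pi)+u\le f(\pi)+u\le J(\pi)+u-\ell. \tag{2}
$$

**Structural errors.** Let $\Delta_J$ be the mean regret of a uniformly random order. Let $\mathcal A$ be the family of assignment objectives $c+\sum_pC_{\pi_p,p}$. Let $W_L$ be the largest difference in $J$ between two orders that agree in their last $L$ positions. For $\Delta_J>0$, Wang et al. define
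$$
D_{\mathcal A}=\frac2{\Delta_J}\min_{f\in\mathcal A}\|J-f\|_\infty,
\qquad D_{S,L}=\frac{W_L}{\Delta_J}.
$$

## 4 Contraction and Ordering Complexity

### 4.1 One norm bound gives both approximation rates

Fix $0\le L\le k$ and write $v_p=M^{k-p}b_{\pi_p}$. Split the terminal residual as $w_\pi-z_R=r_s+h$, where $h=\sum_{p\le k-L}v_p$ and $r_s$ depends only on the ordered length-$L$ suffix $s$. Define
$$
\widetilde J_L=\|r_s\|^2,\qquad
T_L=\widetilde J_L+2\langle r_s,h\rangle,\qquad
\widehat J_L=T_L+\sum_{p\le k-L}\|v_p\|^2 .
$$
The first and third are the truncated and suffix-conditioned surrogates of Wang et al. The second is the tangent approximation at $r_s$.

**Proposition 1 (Memory reduction and composition).**

(a) Let $\mathcal X_s$ be the set of states reachable just before a suffix $s$, and let $d_s$ be its diameter. Suppose the composed suffix map $U_s$, which need not be affine, is $\kappa_s$-Lipschitz on $\mathcal X_s$. A state objective $j$ that is $L_{j,s}$-Lipschitz on $U_s(\mathcal X_s)$ varies there by at most $L_{j,s}\kappa_sd_s$. For $j(w)=\|\Phi(w)-z_R\|^2$ with $L_\Phi$-Lipschitz $\Phi$, a valid constant is $L_{j,s}=2R_sL_\Phi$, where $R_s=\sup_{w\in U_s(\mathcal X_s)}\|\Phi(w)-z_R\|$.

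(b) For shared affine updates with $\|M\|\le\rho<1$ and $\|b_i\|\le B$, put
$$
\delta=\frac{B\rho^L}{1-\rho},\qquad R=\|M^kw_0-z_R\|+\frac B{1-\rho}.
$$
Then $\|J-\widetilde J_L\|_\infty\le2R\delta+\delta^2=O(\rho^L)$, and a minimizer of $\widetilde J_L$ has regret at most twice this bound.

(c) Under the hypotheses of (b), $\|J-\widehat J_L\|_\infty\le\delta^2$. A minimizer of $\widehat J_L$ has regret at most $2\delta^2$, and a minimizer of $T_L$ has regret at most $\delta^2$. Given the costs, either is found by one assignment problem per suffix, in $O(k^{L+3})$ operations.

### 4.2 Short memory and additivity are independent

**Proposition 2 (Independence).** Among shared affine instances with $k=4$ and $\|M\|=1/2$, there is one with $D_{S,2}=0$ and $D_{\mathcal A}>1$, and one with $D_{\mathcal A}=0$ and $D_{S,2}>1$.

Propositions 1 and 2 contain Propositions 2 and 3 of Wang et al. Their proofs are in Appendix A.2.

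### 4.3 Exact ordering is hard at every contraction factor

**Proposition 3 (Hardness under any strict contraction).** Exact ordering is NP-complete for $M=\rho I$ and $w_0=z_R=0$, even when every request is one gradient step of size $1-\rho\in(0,1)$ on a quadratic with Hessian $I$. This holds for each fixed rational $\rho\in(0,1)$, and also for $\rho=1-1/k$.

The case $\rho=1-1/k$ gives Proposition 4 of Wang et al. The reduction accepts any rational $\rho\in(0,1)$ of polynomial bit length, so it also covers their particular choice. As in their instance, $w_0$ minimizes the full-data loss and $z_R$ minimizes the retained loss. The case of fixed $\rho$ answers their question about contraction bounded away from one. The proof is in Appendix A.1.

Like the original reduction, ours uses dimension $k/2+1$. The following supplement, proved in Appendix A.3, removes this growth.

**Proposition 4 (Scalar hardness).** Proposition 3 remains true in dimension one with threshold $\theta=0$.

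## 5 Discussion and Conclusion

The table compares the two hardness proofs step by step.

| Task | Wang et al. (2026) | Appendix A.1 |
|---|---|---|
| Force a sign for each item | Arithmetic weights, a large penalty, and a comparison of proper with improper pairings | A product bound and AM–GM |
| Pass to geometric weights | Step size $1/(100B^2k^6)$, Taylor expansion, and a uniform remainder bound | Not needed |
| Separate yes from no | An integrality gap that exceeds the remainder | Equality in the same AM–GM step |

The restriction $\rho\to1$ came from the approximation in the second row. The reduction itself needs only positive, nondecreasing gaps between consecutive position weights, and every $\rho\in(0,1)$ provides them.

## A Proofs and theoretical details

### A.1 Exact hardness

**Construction.** To prove Proposition 3, take a Partition instance $a_1,\dots,a_N$ and a rational $\rho\in(0,1)$. Let $k=2N$ and give position $p$ the weight $\alpha_p=\rho^{k-p}$. The gaps $\alpha_p-\alpha_{p-1}=(1-\rho)\alpha_p$ are positive and strictly increasing in $p$. Put $g_i=\alpha_{2i}-\alpha_{2i-1}$. With $e_0,\dots,e_N$ the standard basis of $\mathbb R^{N+1}$, item $i$ gets a pair of requests $i^+,i^-$ with
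$$
b_{i^\pm}=\pm\frac{e_i+a_ie_0}{g_i}.
$$
Take $M=\rho I$, $w_0=z_R=0$, and $\theta=N$.

For an order $\pi$, let $x_i^\pm$ be the weight of the position of $i^\pm$, and set $y_i=(x_i^+-x_i^-)/g_i$. By (1), $w_\pi=\sum_iy_i(e_i+a_ie_0)$, so
$$
J(\pi)=\sum_iy_i^2+\Big(\sum_ia_iy_i\Big)^2. \tag{3}
$$

**From a partition to an order.** Put pair $i$ in positions $2i-1$ and $2i$. Its orientation makes $y_i$ equal to $1$ or $-1$, as we choose. The signs of a partition therefore give $J(\pi)=N$.

**From an order to a partition.** In any order, the $j$th pair to be completed ends at a position $p\ge2j$. Its two weights therefore differ by at least $\alpha_p-\alpha_{p-1}\ge g_j$. Multiplying over all pairs gives $\prod_i|x_i^+-x_i^-|\ge\prod_jg_j$, that is, $\prod_i|y_i|\ge1$. By AM–GM,
$$
\sum_iy_i^2\;\ge\;N\Big(\prod_iy_i^2\Big)^{1/N}\;\ge\;N. \tag{4}
$$
If $J(\pi)\le N$, then (3) forces $\sum_ia_iy_i=0$ and equality throughout (4). The numbers $y_i^2$ are then equal and have product one. Hence $y\in\{\pm1\}^N$, and $y$ solves the Partition instance.

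**Size.** Since $g_i=(1-\rho)\rho^{k-2i}$, the construction takes time polynomial in the bit lengths of $a$ and $\rho$. An order is an NP certificate, because a composition of $k$ rational affine maps can be evaluated exactly in polynomial time.

**Gradient realization.** Following Wang et al., put $\eta=1-\rho$, take the retained loss $\mathcal L_R(w)=\frac12\|w\|^2$, and give a request with vector $b$ the loss $\mathcal L_b(w)=\frac12\|w+b/\eta\|^2$. The quadratic $2\mathcal L_R-\mathcal L_b$ has Hessian $I$ and gradient $w-b/\eta$. A step of size $\eta$ on it is $w\mapsto\rho w+b$, and it does not overshoot because $0<\eta<1$. The request vectors sum to zero, so the origin minimizes both the retained loss and the sum of all the losses. ∎

### A.2 Memory bounds and independence

**Proof of Proposition 1.** For (a), the set $U_s(\mathcal X_s)$ has diameter at most $\kappa_sd_s$, which gives the first claim. The second follows by applying $\big|\|u\|^2-\|v\|^2\big|\le(\|u\|+\|v\|)\|u-v\|$ to two values of $\Phi-z_R$.

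For (b) and (c), the geometric series gives $\|r_s\|\le R$ and $\sum_{p\le k-L}\|v_p\|\le\delta$. Thus $\|h\|^2$ and $\sum_{p\le k-L}\|v_p\|^2$ both lie in $[0,\delta^2]$. Since $J=\|r_s+h\|^2=T_L+\|h\|^2$, we obtain
$$
0\le J-T_L\le\delta^2,\qquad
|J-\widehat J_L|\le\delta^2,\qquad
|J-\widetilde J_L|\le2R\delta+\delta^2.
$$
The regret bounds follow from (2). For fixed $s$, both $T_L$ and $\widehat J_L$ are assignment objectives on the prefix. There are at most $k^L$ suffixes, and an assignment problem of size at most $k$ is solvable in $O(k^3)$ operations (Burkard et al., 2009). ∎

**Proof of Proposition 2.** For the first instance, let $M(x,y)=(y/2,0)$, $w_0=z_R=0$, and $b_i=(t_i,2t_i)$ with $t=(1,1,-1,-1)$. Then $J(\pi)=6+2t_{\pi_3}t_{\pi_4}$, so $D_{S,2}=0$. The last two signs agree with probability $1/3$, so $\Delta_J=4/3$. The orders $1234$ and $3412$ together use the same request–position pairs as $3214$ and $1432$. Every $f\in\mathcal A$ therefore has the same total on these two sets of orders, whereas $J$ has totals $16$ and $8$. Hence $\|J-f\|_\infty\ge2$ and $D_{\mathcal A}\ge3$.

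For the second instance, take the scalars $M=1/2$, $w_0=0$, $z_R=6$, and $(b_1,\dots,b_4)=(8,0,0,0)$. The objective depends only on the position of request $1$, with values $25,16,4,4$. Thus $D_{\mathcal A}=0$, $W_2=9$, $\Delta_J=33/4$, and $D_{S,2}=12/11$. ∎

### A.3 Hardness in dimension one

To prove Proposition 4, assume $N\ge2$ and keep $\alpha_p,g_i,x_i^\pm,y_i$ from Appendix A.1. Give both requests of pair $i$ the label $u_i=2i-N-1$, and put
$$
S=\sum_iu_i(\alpha_{2i-1}+\alpha_{2i}),\qquad
A=\frac1S\sum_iu_i(x_i^++x_i^-).
$$
Combining terms $i$ and $N+1-i$ shows that $S>0$.

**One equation forces the pairing.** Swapping two requests whose labels appear in decreasing order strictly increases $A$. So $A\le1$, with equality exactly when the labels are nondecreasing along $\pi$. The labels are symmetric about zero, so also $A\ge-1$, with equality exactly when they are nonincreasing. Since $g_1$ is the unique smallest gap, $|y_1|\ge1$, with equality exactly when pair $1$ occupies positions $1$ and $2$. Consequently $A=y_1$ holds if and only if every pair $i$ occupies positions $2i-1,2i$ and $y_1=1$.

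**Construction.** Let $Q$ be the product of the positive denominators of the $2k$ rationals $\alpha_p/S$ and $\alpha_p/g_1$. Then $Q(A-y_1)$ is an integer for every order. Set $K=Q(1+\sum_ia_i/g_i)$ and
$$
b_{i^\pm}=K\Big(\frac{u_i}S\mp\frac{\mathbf 1[i=1]}{g_1}\Big)\pm\frac{a_i}{g_i},
\qquad\text{so that}\qquad
w_\pi=K(A-y_1)+\sum_ia_iy_i .
$$
All these numbers have polynomial bit length. Since $|y_i|\le1/g_i$, the first term of $w_\pi$ exceeds the second in absolute value whenever it is nonzero. Thus $J(\pi)=0$ exactly when $A=y_1$ and $\sum_ia_iy_i=0$.

Such an order exists exactly when Partition has a solution with first sign $+1$. This is no restriction, since all signs can be reversed. Finally, the $b_{i^\pm}$ sum to zero, so the gradient realization of Appendix A.1 applies. ∎

## B Limitations and Scope

Our reductions, like the original, establish only weak NP-hardness. The original proofs of the memory bounds and of independence were already short, and our simplification of them is modest. We do not revisit the projection certificates in Proposition 1 of Wang et al., which none of the results above uses, or their experiments.
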